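# The Minimal Batch Size of a Policy Gradient Step in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One on-policy episode gives an update whose mean is the policy gradient. We ask how many logged trajectories are needed for an update whose mean points exactly along the gradient, when an unknown behavior policy acts on the hidden state of a partially observable Markov decision process (POMDP). With $n$ hidden states, $q$ actions, horizon $T$ and standard rank conditions, the answer is $nqT+1$ if $q$ is even and $nqT+n+1$ if $q$ is odd. Observations may be continuous and policies history-dependent. A determinantal version of REINFORCE attains this size without regularization or bounds on coverage and ill-posedness. No smaller batch gets even the sign of a generic directional derivative right on average. If the states are logged too, the answer is $nqT+1$ for every $q$. The threshold also limits learning from many small sites: with at most $nqT$ trajectories per site, a policy change that helps every site can be indistinguishable from one that harms every site. Finally, a batch of polynomial size brings the variance of the update down to the usual bound for one on-policy episode.

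## 1 Introduction

Stochastic policy gradient methods work with very small batches. The REINFORCE update of Williams (1992) uses one episode and has the correct mean, so its errors average out over the iterations. This property is lost when the episodes were logged by an agent who saw a state that the learner does not see. Hong, Qi and Xu (2023) showed that the gradient in such a confounded POMDP is still identified, through bridge functions and a baseline covariate. Their algorithm refits the bridge functions on the whole data set at every iteration, and its gradient error vanishes as the number of trajectories used *per iteration* grows. We ask how small that number can be if the expected update must point exactly along the gradient.

It is not obvious that any finite number suffices. The identification formula inverts matrices of unknown probabilities, whereas the mean of a statistic of $m$ trajectories is a polynomial in those probabilities. Ascent needs only a positive multiple of the gradient, so one may try to clear denominators. Their signs, however, are unknown. A lower bound is also delicate, since every trajectory passes through all stages and might serve them all at once.

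The question matters when batches cannot be pooled. Suppose that each of many clinics contributes a few trajectories and has its own patients, instruments and treatment habits. Adding clinics does not remove a bias caused by the small size of each one.

**Contributions.** We determine the minimal batch size exactly (Theorem 2) and give an update that attains it (Theorem 1). Hiding the state costs no extra trajectories when the number of actions is even, and exactly $n$ when it is odd. For heterogeneous sites, we turn the lower bound into a non-identification result that applies to every algorithm (Theorem 3). We also bound the variance of the update for larger batches (Theorem 4).

## 2 Related work

**Confounded POMDPs.** Identification by proxies follows Miao et al. (2018). It was developed for POMDPs by Tennenholtz et al. (2020), Bennett and Kallus (2021) and Shi et al. (2022), and extended to gradients by Hong et al. (2023). Our population identity is the observable-operator formula of Hsu et al. (2012) and Tennenholtz et al. (2020) with its denominator cleared. Kuang et al. (2025) give finite-sample rates for tabular confounded models. Zhang and Jiang (2025), Jajoo (2026) and Luo et al. (2026) study hardness when the behavior policy uses observed variables. These results concern accuracy as the sample from one environment grows. They do not say whether a bounded batch can give an exact direction.

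**Determinant weighting.** Weighting by a determinant removes the bias of a matrix inverse. This is the idea behind volume sampling (Dereziński and Warmuth, 2017) and determinantal averaging (Dereziński and Mahoney, 2019), which has recently been applied to natural policy gradients (arXiv:2612.39511). We borrow it. Our matrices are cross-moments of two different proxies, so their determinants can have either sign, and this causes the parity effect. The sign of the first stage also matters for unbiased instrumental variable estimation (Hirano and Porter, 2015; Andrews and Armstrong, 2017).

**Small groups and polynomial degree.** Minimal group sizes appear in panel models with random coefficients (Chamberlain, 1992; Graham and Powell, 2012). Our lower bound concerns the degree of a sign-representing polynomial in the sense of Minsky and Papert (1969), and we use the standard duality between this degree and moment matching (Aspnes et al., 1994). We know of no earlier computation of this degree for a policy gradient, even with observed states.

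## 3 Preliminaries and notations

Let $|\mathcal S|=n\ge2$, $|\mathcal A|=q\ge2$ and $T\ge1$. The observation space $\mathcal O$ is a Borel subset of a Euclidean space with at least $n$ points.

A model $M$ generates a logged trajectory as follows. It draws $S_1\sim\nu_1$ and a baseline covariate $O_0\sim\mathcal E_0(\cdot\mid S_1)$. At stage $t$ it independently draws $O_t\sim\mathcal E_t(\cdot\mid S_t)$ and $A_t\sim\pi^b_t(\cdot\mid S_t)$. Given $(S_t,A_t)$, it then draws a reward $R_t\in[-1,1]$ and, if $t<T$, a state $S_{t+1}\sim P_t(\cdot\mid S_t,A_t)$. The log contains $O_0$ and $(O_t,A_t,R_t)_{t\le T}$. All kernels, including $\pi^b$, are unknown.

**Assumption 1 (Model).**

(a) $\nu_1(s)>0$ and $\pi_t^b(a\mid s)>0$ for all $t,s,a$.

(b) For each $0\le t\le T$, the $n$ laws $\mathcal E_t(\cdot\mid s)$ are linearly independent.

(c) The matrices $P_{t,a}=[P_t(s'\mid s,a)]_{s',s}$ are invertible.

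Let $\mathfrak M$ be the class of these models. Condition (b) for $t\ge1$ makes the bridge equations of Hong et al. (2023) solvable. When the emission laws at each stage are mutually absolutely continuous, (b) for $t=0$ and (c) are the finite-state form of their completeness assumption. We impose no quantitative margins.

Write $H_t=(O_1,A_1,\dots,O_t,A_t)$. A target policy $\pi_\theta$ has stage policies $\pi_{\theta_t}(a\mid o_t,h_{t-1})$, with $\theta=(\theta_1,\dots,\theta_T)$ in an open set. Its value is $\mathcal V_M(\theta)=\mathbb E_M^{\pi_\theta}\sum_tR_t$.

**Assumption 2 (Policy).** The stage policies are positive and differentiable, with uniformly bounded scores. At the parameter $\theta$ under consideration, some observation $o^*$ satisfies $\nabla_{\theta_1}\pi_{\theta_1}(a\mid o^*)\ne0$ for every $a$.

The second sentence is used only for lower bounds. For a log-linear policy, it says that no action's feature vector at $o^*$ equals the average feature vector.

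For a path $\xi_t=(o_j,a_j,r_j)_{j\le t}$, the REINFORCE identity is $\nabla\mathcal V_M=\mathbb E_M^{\pi_\theta}Y$, where
$$
Y(\xi_T)=\Big(\sum_t r_t\Big)\sum_t\nabla_\theta\log\pi_{\theta_t}(a_t\mid o_t,h_{t-1}),\qquad B:=\sup\|Y\|<\infty .
$$

**Definition 1.** A *rule of size $m$* is an integrable statistic $g$ of $m$ independent logged trajectories and an independent random seed. It may depend on $n$, $T$, the policy class and $\theta$, but not on $M$.

- A vector rule is *aligned* if, for every $M\in\mathfrak M$, $\mathbb E_Mg=c(M)\nabla\mathcal V_M(\theta)$ with $c(M)>0$.
- A scalar rule is *sign-correct for a direction $v$* if, for every $M\in\mathfrak M$ with $\partial_v\mathcal V_M(\theta)\neq0$, we have $\mathbb E_Mg\cdot\partial_v\mathcal V_M(\theta)>0$.

If $g$ is aligned, then $v^\top g$ is sign-correct for $v$.

**Notations.** Set $\iota=1$ if $q$ is odd and $\iota=0$ otherwise. We write $\delta_s$ for a standard basis vector, $\operatorname{adj}$ for the adjugate, and $(\ell)_n=\ell!/(\ell-n)!$. Norms are Euclidean or operator norms. The variance of a vector is the sum of its coordinate variances. The symbols $S_{T+1}$ and $O_{T+1}$ denote constants.

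## 4 Identification of the gradient direction

We first write the identification formula without division. Take feature maps $\varphi_0,\dots,\varphi_T:\mathcal O\to\mathbb R^n$ with $\|\varphi_t\|\le1$. To avoid any knowledge of the model, draw every coordinate independently as $n^{-1/2}\cos(\omega^\top o+b)$, with $\omega$ standard Gaussian and $b$ uniform on $[0,2\pi]$. The expectations in this section are conditional on the features.

Fix a reference action $a_0$ and define the instruments
$$
\begin{aligned}
\psi_{1,a}&=1\{A_1=a\}\,\varphi_0(O_0),\\
\psi_{t,a}&=1\{A_t=a,\ A_{t-1}=a_0\}\,\varphi_{t-1}(O_{t-1})\qquad(t\ge2),\\
\psi_*&=1\{A_1=\dots=A_{T-1}=a_0\}\,\varphi_0(O_0).
\end{aligned}
$$
Let
$$
G_{t,a}=\mathbb E[\varphi_t(O_t)\psi_{t,a}^\top],\qquad G_*=\mathbb E[\varphi_T(O_T)\psi_*^\top].
$$
Let $F_t$ be the matrix whose column $s$ is $\int\varphi_t\,d\mathcal E_t(\cdot\mid s)$.

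**Proposition 1 (Division-free identification).** Suppose Assumption 1 holds.

(a) For every bounded function $y$ of $(O_t,R_t,O_{t+1})$,
$$
\mathbb E[y\,\psi_{t,a}^\top]\operatorname{adj}(G_{t,a})F_t\delta_s=\det(G_{t,a})\;\mathbb E[y\mid S_t=s,A_t=a].
$$

(b) The number $c_\varphi=(\det G_*)^\iota\prod_{t,a}\det G_{t,a}$ is nonnegative. Its average $c(M)$ over the random features is strictly positive.

The $q$ determinants of one stage share an unknown sign, which cancels when $q$ is even. When $q$ is odd, one sign is left at every stage. The single matrix $G_*$, which joins the baseline covariate to the last observation, cancels all $T$ of them.

## 5 Gradient estimation and optimization

Each determinant can be estimated without bias from $n$ trajectories. The same trajectories can also estimate the corresponding numerator.

**Algorithm 1 (Determinantal REINFORCE).** The inputs are a team size $\ell\ge n$ and a number of leaders $\ell_0\ge1$.

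1. Split the batch into $\ell_0$ leaders and one team $I_{t,a}$ of $\ell$ trajectories for each $(t,a)$. If $q$ is odd, add a closing team $I_*$ of size $\ell$. The split does not depend on the data.

2. Compute $\hat G_{t,a}=\sum_{i\in I_{t,a}}\varphi_t(O_t^i)(\psi_{t,a}^i)^\top$ and $\hat d_{t,a}=\det\hat G_{t,a}/(\ell)_n$. Define $\hat d_*$ likewise if $q$ is odd, and set $\hat d_*=1$ otherwise.

3. Set $\hat b_{T+1}(\xi_T,o)=Y(\xi_T)$. For $t=T,\dots,1$, set
$$
\hat b_t(\xi_{t-1},o)=\sum_a\Big(\prod_{a'\ne a}\hat d_{t,a'}\Big)\frac1{(\ell)_n}\sum_{i\in I_{t,a}}y_a^i\,(\psi^i_{t,a})^\top\operatorname{adj}(\hat G_{t,a})\,\varphi_t(o),\tag{1}
$$
where
$$
y_a^i=\pi_{\theta_t}(a\mid O_t^i,h_{t-1})\;\hat b_{t+1}\big((\xi_{t-1},O_t^i,a,R_t^i),\,O^i_{t+1}\big).
$$

4. Output $\hat g=\hat d_*\,\ell_0^{-1}\sum_{\text{leaders }i}\hat b_1(\varnothing,O_1^i)$.

**Theorem 1 (Exact alignment).** Under Assumptions 1 and 2,
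$$
\mathbb E_M\hat g=c(M)\,\nabla\mathcal V_M(\theta).
$$
The factor $c(M)>0$ does not depend on $\theta$, the policy class or the rewards.

For illustration, take $n=q=2$, $T=1$ and atomless observations in $[-1,1]$. Suppose the conditional means of both proxies depend on the state, so that we can use features proportional to $(1,o)$. Then five trajectories suffice. If $i,j$ form the team for action $a$, put
$$
\hat d_a=1\{A_1^i=A_1^j=a\}(O_0^i-O_0^j)(O_1^i-O_1^j).
$$
Let $L_a$ be the affine function through the team's two points $\big(O_1,\ R_1\nabla\pi_\theta(a\mid O_1)\big)$. Up to a positive constant, the update is $\hat d_0\hat d_1(L_0+L_1)$, evaluated at the fifth trajectory's $O_1$.

Since $\hat g$ is bounded, the iteration $\theta\leftarrow\theta+\eta\hat g$ on fresh batches is ordinary stochastic gradient ascent on $c(M)\mathcal V_M$. For a smooth objective, the standard convergence theory (Ghadimi and Lan, 2013) applies with no bias term.

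## 6 Theoretical results

### 6.1 The minimal batch size

For a direction $v$, let
$$
w(o_{1:T},a_{1:T})=\partial_v\prod_t\pi_{\theta_t}(a_t\mid o_t,h_{t-1}).
$$
Call $v$ *active* if $\partial_v\pi_{\theta_1}(\cdot\mid o^*)\ne0$ and $w(o^*,\dots,o^*,a_{1:T})\ne0$ for every action sequence. By Assumption 2, each of these is a nonzero linear function of $v$, as its $\theta_1$ block shows. Hence all directions outside finitely many hyperplanes are active.

**Theorem 2 (Minimal batch size).** Let Assumption 2 hold and let $v$ be active. The smallest size of an aligned rule and the smallest size of a sign-correct rule for $v$ both equal
$$
m^*=\begin{cases}nqT+1,&q\text{ even},\\ nqT+n+1,&q\text{ odd}.\end{cases}
$$
If the logs also contain the states, both equal $nqT+1$ for every $q$.

Algorithm 1 with $\ell=n$ and $\ell_0=1$ is therefore optimal. The theorem also shows that a bound on the number of hidden states is necessary: no finite batch works for a class that contains these models for all $n$.

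The proof uses unnormalized parameters, in which the law of a trajectory is multilinear. Each inverse propensity $1/\pi_t^b(a\mid s)$ then contributes a pole to the gradient, and all $nqT$ poles depend on the parameters of the *last* stage. Their degrees add, which is why reusing a trajectory across stages cannot reduce the batch.

### 6.2 Many small sites

A *population* is a distribution $\mu$ on $\mathfrak M$. Each site draws $M\sim\mu$ and reports $m$ trajectories from its logging law $\mathbb P_M$. Unlimited sites reveal the mixture $\int\mathbb P_M^{\otimes m}\,\mu(dM)$ and nothing more.

**Theorem 3 (Unanimous improvement).** Let Assumption 2 hold and let $v$ be active.

(a) If $m\ge m^*$, the mixture determines the gradient of $\int c(M)\mathcal V_M\,\mu(dM)$. In particular, it determines the sign of $\partial_v\mathcal V_M$ whenever all sites share that sign.

(b) If $m\le nqT$, there are finitely supported populations $\mu_+$ and $\mu_-$ with the same mixture, such that $\partial_v\mathcal V_M>0$ at every site of $\mu_+$ and $\partial_v\mathcal V_M<0$ at every site of $\mu_-$. All sites can be taken arbitrarily close to one model in $\mathfrak M$.

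(c) Let $n=3$ and $\mathcal A=\{0,1\}$. Let $\pi_\theta$ be uniform, and let $v$ raise the first-stage logit of action 1 at unit rate. If $m\le T-4$, there are two populations with the same mixture whose sites satisfy $\partial_v\mathcal V_M>1/17$ and $\partial_v\mathcal V_M<-1/17$, respectively.

Part (b) does not rely on weak proxies or poor coverage, but its derivatives may be small. Part (c) uses very rare actions. It shows that a batch linear in $T$ is needed even when the effect has constant size.

### 6.3 Statistical error

At the minimal size, the signal $c(M)$ is tiny compared with the noise. Larger teams reduce the noise and keep the alignment exact.

Fix features for which the smallest singular value of every $G_{t,a}$ is at least $\sigma>0$, and take $\ell_0=\ell$. If $q$ is odd, replace the closing team by a second team for $a_0$ at each stage, used only to multiply $\hat b_t$ by its determinant estimate. Every stage then has $k=q+\iota$ teams. Let $c>0$ be the product of their $kT$ population determinants.

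**Theorem 4 (Variance).** Under Assumptions 1 and 2, let $\Gamma=2k^3n^4\sigma^{-6}$ and $\ell\ge\Gamma(T+1)$. Then $\mathbb E\hat g=c\nabla\mathcal V_M$ and
$$
\mathbb E\big\|\hat g/c-\nabla\mathcal V_M\big\|^2\le\frac{2\Gamma(T+1)}{\ell}\,B^2 .
$$

A batch of $O(k\Gamma T^2)$ trajectories thus achieves the variance bound $B^2$ of one on-policy episode. The bound involves only one-step matrices, with no density ratio over histories.

## 7 Discussion and limitations

A bounded batch of confounded trajectories can give the exact gradient direction, and Theorem 2 gives the smallest such batch. The construction needs the number of hidden states. For a general history-dependent policy, recursion (1) sums over $(q\ell)^T$ spliced paths. Sampling one path with inverse-probability weighting keeps the alignment but loses the variance bound. We have not evaluated the method numerically.

In Theorem 3(a), sites are weighted by $c(M)$, which favors those with good coverage and strong proxies. For odd $q$, that theorem leaves the range $nqT<m<m^*$ open, although Theorem 2 is exact there. Finally, an update that needs only a positive inner product with the gradient may require fewer trajectories.

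# Appendix

## A Auxiliary lemmas

Part (a) of the first lemma is classical (Andréief's identity) and underlies determinantal averaging.

**Lemma 1.** Let $(\varphi_i,\psi_i,y_i)_{i\le\ell}$ be i.i.d. in $\mathbb R^n\times\mathbb R^n\times\mathbb R$, with $\ell\ge n$, $\|\varphi_i\|,\|\psi_i\|\le1$ and $\mathbb Ey^2<\infty$. Fix $f$ with $\|f\|\le1$. Put $G=\mathbb E\varphi\psi^\top$, $\hat G=\sum_i\varphi_i\psi_i^\top$ and
$$
\hat d=\frac{\det\hat G}{(\ell)_n},\qquad X=\frac1{(\ell)_n}\sum_iy_i\psi_i^\top\operatorname{adj}(\hat G)f .
$$

(a) $\mathbb E\hat d=\det G$ and $\mathbb EX=\mathbb E[y\psi^\top]\operatorname{adj}(G)f$.

(b) Suppose $\|G^{-1}\|\le1/\sigma$, and let $\rho=(1+n/(\ell\sigma^2))^n-1$. Then
$$
\operatorname{Var}\frac{\hat d}{\det G}\le\rho,\qquad
\operatorname{Var}\frac X{\det G}\le\frac{n^2\rho}{\sigma^2}\mathbb Ey^2,\qquad
\Big(\frac{\mathbb EX}{\det G}\Big)^2\le\frac{\mathbb Ey^2}{\sigma^2}.
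$$

*Proof.* The mixed discriminant
$$
\mathsf D(C_1,\dots,C_n)=\frac1{n!}\sum_{\text{permutations }p}\det(C_{p(1)}\delta_1,\dots,C_{p(n)}\delta_n)
$$
is symmetric and multilinear, and $\mathsf D(C,\dots,C)=\det C$. Hadamard's inequality gives $|\mathsf D|\le\prod_i\|C_i\|$.

By Cauchy–Binet, $\hat d$ is the U-statistic with kernel $\mathsf D(\varphi_1\psi_1^\top,\dots,\varphi_n\psi_n^\top)$, so its mean is $\det G$. Replacing $\varphi_i$ by $\varphi_i+\lambda y_if$ changes $\hat d$ to $\hat d+\lambda X$, by the matrix determinant lemma. Comparing coefficients of $\lambda$ completes (a).

For (b), note that $\sigma\le1$. Put $C_i=G^{-1}\varphi_i\psi_i^\top$ and $C_i'=y_iG^{-1}f\psi_i^\top$. Then $\mathbb EC_i=I$, $\|C_i\|\le1/\sigma$ and $\|C_i'\|\le|y_i|/\sigma$. The kernels of $\hat d/\det G$ and $X/\det G$ are
$$
\mathsf D(C_1,\dots,C_n)\quad\text{and}\quad\sum_{i\le n}\mathsf D(C_1,\dots,C_i',\dots,C_n).
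$$
Their conditional means given $j$ arguments have $L^2$ norms at most $\sigma^{-j}$ and $n\sigma^{-j-1}(\mathbb Ey^2)^{1/2}$, respectively.

The variance of a U-statistic is $\sum_{j\ge1}p_j\zeta_j$. Here $\zeta_j$ is the variance of this conditional mean, and $p_j\le\binom nj(n/\ell)^j$ is the probability that two random $n$-subsets share exactly $j$ elements. Summing gives both variance bounds. The last bound follows from (a). ∎

**Lemma 2.** Let $N=\alpha x+\alpha'$, where $\alpha,\alpha'$ are coprime real polynomials in variables other than $x$. Let $p$ be a real point with $N(p)=0$ and $\alpha(p)\ne0$. If a polynomial $Q$ vanishes on $\{N=0\}$ near $p$, then $N$ divides $Q$. This holds in particular if $QN\ge0$ near $p$.

*Proof.* Substituting $x=-\alpha'/\alpha$ in $Q$ gives a rational function that vanishes on an open set, hence identically. So $N$ divides $Q$ over the field of rational functions in the other variables. Gauss's lemma gives divisibility as polynomials. For the last claim, $N$ changes sign across its zero set near $p$, so $QN\ge0$ forces $Q=0$ there. ∎

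## B Proofs for identification and alignment

**Proof of Proposition 1.** Let $C=\mathbb E[\delta_{S_t}\psi_{t,a}^\top]$, and let $\bar y$ be the vector with entries $\mathbb E[y\mid S_t=s,A_t=a]$. Given $(S_t,A_t)$, the triple $(O_t,R_t,O_{t+1})$ is independent of the past, and $O_t$ has law $\mathcal E_t(\cdot\mid S_t)$. Hence $G_{t,a}=F_tC$ and $\mathbb E[y\psi_{t,a}^\top]=\bar y^\top C$. Part (a) follows from
$$
C\operatorname{adj}(F_tC)F_t=C\operatorname{adj}(C)\operatorname{adj}(F_t)F_t=\det(F_tC)\,I.
$$

For (b), let $\Lambda_{t,a}=\operatorname{diag}\pi_t^b(a\mid\cdot)$ and let $\nu_t$ be the logged law of $S_t$. An invertible transition matrix has no zero row, so $\nu_t>0$ by induction. We have
$$
\begin{aligned}
G_{1,a}&=F_1\Lambda_{1,a}\operatorname{diag}(\nu_1)F_0^\top,\\
G_{t,a}&=F_t\Lambda_{t,a}P_{t-1,a_0}\Lambda_{t-1,a_0}\operatorname{diag}(\nu_{t-1})F_{t-1}^\top\qquad(t\ge2),\\
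G_*&=F_TP_{T-1,a_0}\Lambda_{T-1,a_0}\cdots P_{1,a_0}\Lambda_{1,a_0}\operatorname{diag}(\nu_1)F_0^\top.
\end{aligned}
$$
If some $F_t$ is singular, then $c_\varphi=0$. Otherwise $\det G_{t,a}$ has a sign $\varepsilon_t\in\{\pm1\}$ that does not depend on $a$. In $\prod_t\varepsilon_t$, each of $F_1,\dots,F_{T-1}$ occurs twice, so this product is the sign of $\det G_*$. Thus $c_\varphi$ has sign $(\prod_t\varepsilon_t)^{q+\iota}=1$.

It remains to show that all $F_t$ are invertible with positive probability. The vectors $\big(\int\cos(\omega^\top o+b)\,\mathcal E_t(do\mid s)\big)_s$ span $\mathbb R^n$, by Assumption 1(b) and uniqueness of Fourier transforms. Some $n$ of them are therefore independent. Continuity gives $\det F_t\ne0$ with positive probability, and the features are independent across $t$. ∎

**Proof of Theorem 1.** Condition on the features. Put
$$
\bar b_t(\xi,s)=\int\hat b_t(\xi,o)\,\mathcal E_t(do\mid s),\qquad \bar b_{T+1}=Y,\qquad c_t=\prod_a\det G_{t,a}.
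$$
Let $\mathcal T_t$ be the transition operator of the Markov chain $(\xi_{t-1},S_t)$ under $\pi_\theta$.

Integration replaces $\varphi_t(o)$ in (1) by $F_t\delta_s$. Condition on the teams of stages after $t$, which fixes $\hat b_{t+1}$. The teams of stage $t$ are independent, so Lemma 1(a) and Proposition 1(a) give
$$
\mathbb E[\bar b_t(\xi,s)\mid\text{later teams}]
=c_t\sum_a\mathbb E[y_a\mid S_t=s,A_t=a,\text{ later teams}]
=c_t\,(\mathcal T_t\bar b_{t+1})(\xi,s).\tag{2}
$$
Hence $\mathbb E\bar b_1=(\prod_tc_t)\,\mathcal T_1\cdots\mathcal T_TY$. The leaders average this over $\nu_1$, and the closing team contributes $(\det G_*)^\iota$. The result is $c_\varphi\,\mathbb E^{\pi_\theta}Y$. Averaging over the features finishes the proof. ∎

## C Proof of Theorem 2

Theorem 1 gives the upper bound $m^*$. If the states are logged, use $\delta_{S_t}$ as the feature and $1\{A_t=a\}\delta_{S_t}$ as the instrument, and evaluate $\hat b_t$ at the state. Then $F_t=I$ and every $G_{t,a}$ is positive diagonal. The same proof gives an aligned rule of size $nqT+1$ with no closing team. We turn to the lower bounds.

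### Part I. Unnormalized parameters

Restrict all observations to a set of $n$ points containing $o^*$. Choose $a^*$ with $\partial_v\pi_{\theta_1}(a^*\mid o^*)\ne0$. The rewards come from two signs $U,U'\in\{\pm1\}$. The amount $U/2$ is paid at stage 1 and $U'/2$ at stage $T$, and they are added if $T=1$. All other rewards are zero.

Introduce variables $J(o,s)$, $E_t(o,s)$ for $1\le t\le T$, $K_t(s,a,s')$ for $t<T$, $u(s,a)$, $z(s,a)$ and $x$. Give a full trajectory the weight
$$
J(o_0,s_1)\prod_{t\le T}E_t(o_t,s_t)\prod_{t<T}K_t(s_t,a_t,s_{t+1})\cdot\frac{u(s_T,a_T)+U'z(s_T,a_T)}2\cdot\frac{1+Ux\,1\{a_1=a^*\}}2.\tag{3}
$$
Let $\Omega$ be the open set on which $J,E_t,K_t,u$ are positive, $|z|<u$ and $|x|<1$. Define $j(s)=\sum_oJ(o,s)$, $e_t(s)=\sum_oE_t(o,s)$ and
$$
\beta_T=u,\qquad\gamma_t(s)=\sum_a\beta_t(s,a),\qquad\beta_t(s,a)=\sum_{s'}K_t(s,a,s')\,e_{t+1}(s')\gamma_{t+1}(s')\quad(t<T).
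$$
The total weight is $Z=\sum_sj(s)e_1(s)\gamma_1(s)$.

On $\Omega$, the weight (3) divided by $Z$ is the law of a confounded POMDP. Indeed, the product of the following kernels telescopes:
$$
\nu_1=\frac{je_1\gamma_1}{Z},\quad\mathcal E_0=\frac Jj,\quad\mathcal E_t=\frac{E_t}{e_t},\quad\pi_t^b=\frac{\beta_t}{\gamma_t},\quad P_t(s'\mid s,a)=\frac{K_t(s,a,s')e_{t+1}(s')\gamma_{t+1}(s')}{\beta_t(s,a)}.\tag{4}
$$
The conditional means of $U$ and $U'$ are $x1\{a_1=a^*\}$ and $z/u$. Assumption 1 holds on the dense open subset $\Omega'$ where the square matrices $J$, $E_t$ and $K_t(\cdot,a,\cdot)$ are invertible.

From (4) we obtain $2Z\,\partial_v\mathcal V=x\Phi+\Psi$, where
$$
\Phi=\sum_{s,o}j(s)E_1(o,s)\gamma_1(s)\,\partial_v\pi_{\theta_1}(a^*\mid o),
$$
$$
\Psi=\sum_{s_{1:T},o_{1:T},a_{1:T}}w(o_{1:T},a_{1:T})\,j(s_1)\,z(s_T,a_T)\prod_{t\le T}\frac{E_t(o_t,s_t)\gamma_t(s_t)}{\beta_t(s_t,a_t)}\prod_{t<T}K_t(s_t,a_t,s_{t+1}).
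$$
Set
$$
D=\prod_{t,s,a}\beta_t(s,a),\qquad N=xD\Phi+D\Psi.
$$
Then $N$ is a polynomial with the same sign as $\partial_v\mathcal V$ on $\Omega$.

### Part II. No cancellation

**Lemma 3.** The polynomials $D\Phi$ and $D\Psi$ are coprime.

*Proof.* We first find the irreducible factors of $D\Phi$. A linear form in one group of variables is irreducible if its coefficients, as polynomials in the other variables, have no common factor.

The forms $\beta_T(s,a)$ and $\gamma_T(s)$ are irreducible. Suppose the $\gamma_{t+1}(s)$ are irreducible. The products $e_{t+1}(s)\gamma_{t+1}(s)$ are then pairwise coprime, because each factor contains variables absent from the products for other states. Since $n\ge2$, it follows that $\beta_t(s,a)$ and $\gamma_t(s)$ are irreducible, as linear forms in $K_t$. The same argument applies to $\Phi$ as a linear form in $J$. So the irreducible factors of $D\Phi$ are $\Phi$ and the $\beta_t(s,a)$.

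For each factor, we exhibit a real zero at which $D\Psi\ne0$. These points need not lie in $\Omega$. Fix distinct states $s,\bar s$ and an action sequence $a^\circ$, and consider the following point:

- $E_i(o,\cdot)=1\{o=o^*\}$ for all $i$, and $j=\delta_s$.
- $K_i(s,a_i^\circ,\cdot)=\delta_s/q$, and every other $K_i(s',a',\cdot)$ equals $\delta_{\bar s}/q$.
- $u\equiv1/q$ and $z(s,a_T^\circ)=1/q$, and every other entry of $z$ is zero.

Here all $e_i$ and $\gamma_i$ equal 1 and all $\beta_i$ equal $1/q$. Only the path that stays in $s$ and follows $a^\circ$ contributes to $\Psi$. Thus $\Psi=w^\circ:=w(o^*,\dots,o^*,a^\circ)$, which is nonzero because $v$ is active.

Changing $j$ to $\delta_s-\delta_{\bar s}$ makes $\Phi=0$ and leaves $D$ and $\Psi$ unchanged. Hence $\Phi$ does not divide $D\Psi$.

Now return to $j=\delta_s$, fix $t$ and write $a=a_t^\circ$. If $t<T$, set
$$
K_t(s,a,\cdot)=\delta_s+(\epsilon-1)\delta_{\bar s},\qquad K_t(s,a',\cdot)=\frac{1-\epsilon}{q-1}\,\delta_{\bar s}\quad(a'\ne a).
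$$
If $t=T$, set $u(s,a)=\epsilon$, $z(s,a)=1$ and $u(s,a')=(1-\epsilon)/(q-1)$ for $a'\ne a$.

In both cases every $\gamma_i$ still equals 1, while $\beta_t(s,a)=\epsilon$ and $\Psi=w^\circ/\epsilon$. The other factors of $D$ have nonzero limits as $\epsilon\to0$. So the polynomial $D\Psi$ is nonzero at $\epsilon=0$, where $\beta_t(s,a)$ vanishes. Since $s$, $t$ and $a^\circ$ were arbitrary, no factor of $D$ divides $D\Psi$. ∎

### Part III. The bound $m\ge nqT+1$

Let $g$ be a scalar rule of size $m$, with or without access to the states, and put $Q=Z^m\,\mathbb E g$. This is a form of degree $m$ in the weights (3). It is therefore a polynomial, homogeneous of degree $m$ in $(u,z)$ and also homogeneous of degree $m$ in $E_T$.

Choose $p\in\Omega'$ with $x=0$, $z=0$ and $\Phi\ne0$, so that $N(p)=0$. We claim that
$$
Q\not\equiv0\ \text{ and }\ QN\ge0\text{ near }p\quad\Longrightarrow\quad N\mid Q\ \text{ and }\ m\ge nqT+1.\tag{5}
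$$
Divisibility follows from Lemmas 2 and 3. Each $\beta_t(s,a)$ has degree one in $u$, and so does $\Phi$. Hence $N$ has degree at least $nqT+1$ in $(u,z)$, which proves the claim.

A sign-correct rule satisfies both hypotheses of (5). This settles the cases of even $q$ and of logged states.

### Part IV. The parity term

Let $q$ be odd, let the states be hidden, and let $g$ be sign-correct. By (5), $Q=NW$ for a polynomial $W$. Continuity gives $W\ge0$ on $\Omega$.

Restrict to $z=0$ and $u(s,a)=u_s$. Write $E=E_T$. Let $K$ be $K_{T-1}$, or $J$ if $T=1$, arranged as a matrix with rows indexed by $s_T$. After summing out the states, the weights (3) depend on $(E,u,K)$ only through $E\operatorname{diag}(u)K$. The same is then true of $Q$.

Let $Q_0,N_0,W_0$ be the further restrictions to $u\equiv1$. Sign-correctness at a point of $\Omega'$ with $x\Phi\neq0$ shows that $Q_0\not\equiv0$. For every $n\times n$ matrix $C$,
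$$
Q_0(E\operatorname{diag}(u)C,\,K)=Q(E,u,CK),\tag{6}
$$
where the remaining variables are suppressed. Since $N=xD\Phi$ on this subfamily, the right side is divisible by $\prod_su_s^q$.

Write $Q_0=(\det E)^r\,Q_1$, where $\det E$ does not divide $Q_1$.

*First, $r\ge q$.* Otherwise (6) forces $Q_1(E\operatorname{diag}(u)C,K)=0$ whenever $u_1=0$. Every singular matrix has this form, so $Q_1$ vanishes on singular matrices. The determinant is irreducible and linear in $E_{11}$. Lemma 2 then shows that it divides $Q_1$, a contradiction.

*Second, $r$ is even.* The polynomial $N_0=xD\Phi$ is nonzero when $E_t(o,\cdot)=1\{o=o^*\}$ for all $t$ and the other free variables are positive. So $\det E$ does not divide $N_0$. Hence $W_0=(\det E)^rW_1$, where $\det E$ does not divide $W_1$.

If $r$ were odd, $W_0\ge0$ would give $W_1\det E\ge0$ on the restricted domain. Take a positive matrix $E$ whose first two columns agree and whose $(1,1)$ cofactor is nonzero. Lemma 2 at this point shows that $\det E$ divides $W_1$, a contradiction.

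Thus $r\ge q+1$. Each $\beta_t(s,a)$ with $t<T$ has degree one in $E$, and so does $\Phi$. Therefore
$$
m=\deg_EQ_0\ge\deg_EN_0+nr\ge nq(T-1)+1+n(q+1)=nqT+n+1.\qquad∎
$$

## D Proof of Theorem 3

**Part (a).** Integrate Theorem 1 against $\mu$.

**Part (b).** Take any neighborhood in $\Omega'$ of the point $p$ in Part III of Appendix C. Let $\mathcal C_\pm$ be the convex hull of the laws $\mathbb P_M^{\otimes m}$ over the models in this neighborhood with $\pm N>0$. Both are nonempty convex subsets of a finite-dimensional space.

Suppose they are disjoint. Then some affine function is nonnegative on $\mathcal C_+$, nonpositive on $\mathcal C_-$, and not identically zero on their union. An affine function of the batch law is the mean of a statistic. By (5), this requires $m\ge nqT+1$.

So for $m\le nqT$ the two hulls meet. The two representations of a common point give $\mu_+$ and $\mu_-$.

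**Part (c).** Take states $\{0,+1,-1\}$ and a large number $L$. The base model starts at 0, the states $\pm1$ are absorbing, and the only reward is $R_T=S_T$. From state 0 it moves as follows:

- At stage 1, action 1 stays at 0, and action 0 moves to $\pm1$ with equal probabilities.
- At stage $2\le t<T$, action 0 stays at 0. Action 1 moves to $(-1)^t$ with probability $p_t=L^{1-2(T-t)}$ and otherwise stays.

The behavior policy always takes action 1 with probability $L^{-2T}$. Choose any linearly independent emissions.

Reweight each logged trajectory by $\tau^{|S_T|}$ and normalize by the total weight $Z(\tau)$. As in (4), this gives another confounded POMDP $M_\tau$. Take $\tau_i=L^{2i}$ for $1\le i\le m+2$, and note that $m+2\le T-2$.

At stages $t\ge2$, the conditional mean of the weight is $\tau_i$ at the states $\pm1$. At state 0 it is $1+o(1)$ as $L\to\infty$. The jump probability at stage $t$ in $M_{\tau_i}$ is therefore
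$$
\frac{\tau_ip_t}{\tau_ip_t+(1-p_t)(1+o(1))}\longrightarrow1\{t\ge T-i\}.
$$
The first-stage transitions are unchanged. Since $\pi_\theta$ is uniform,
$$
\partial_v\mathcal V_{M_{\tau_i}}\longrightarrow\frac{(-1)^{T-i}}4\sum_{j=0}^{i-1}\frac{(-1)^j}{2^{j+1}}.
$$
These limits alternate in sign with $i$ and have absolute value at least $1/16$.

Fix $L$ so that the derivatives alternate and exceed $1/17$ in absolute value. Then perturb the base model slightly so that Assumption 1 holds and these strict inequalities remain. Reweighting preserves Assumption 1, because it leaves the emissions unchanged and multiplies the transition matrices on both sides by positive diagonal matrices.

The measure $Z(\tau)^m\,\mathbb P_{M_\tau}^{\otimes m}$ is a polynomial of degree at most $m$ in $\tau$. Its divided difference over $m+2$ points vanishes:
$$
\sum_{i=1}^{m+2}\frac{Z(\tau_i)^m}{\prod_{j\ne i}(\tau_i-\tau_j)}\;\mathbb P_{M_{\tau_i}}^{\otimes m}=0.
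$$
The coefficients alternate in sign and sum to zero. Separating even from odd $i$ and normalizing gives the two populations. ∎

## E Proof of Theorem 4

Let $c_t$ now denote the product of the $k$ population determinants of stage $t$. It is positive, because $k$ is even and the determinants share a sign. Identity (2) still holds, which gives $\mathbb E\hat g=c\nabla\mathcal V_M$. Define
$$
V_t=\frac{\bar b_t}{\prod_{j\ge t}c_j},\qquad\kappa_t=\sup_{\xi,s}\operatorname{Var}V_t(\xi,s).
$$
Then $\kappa_{T+1}=0$, and $\|\mathbb EV_t\|\le B$ by (2).

**From states to observations.** In the factorization $G_{t,a}=F_tC$ of Appendix B, we have $\|Cf\|_1\le\|f\|$ for every $f$. Since $F_t^{-1}=CG_{t,a}^{-1}$, this gives $\|F_t^{-1}\varphi_t(o)\|_1\le1/\sigma$. Also
$$
\hat b_t(\xi,o)=\sum_s\big(F_t^{-1}\varphi_t(o)\big)_s\,\bar b_t(\xi,s),
$$
because $\hat b_t$ is linear in $\varphi_t(o)$. Minkowski's inequality yields
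$$
\sup_{\xi,o}\mathbb E\Big\|\frac{\hat b_t(\xi,o)}{\prod_{j\ge t}c_j}\Big\|^2\le\frac{\kappa_t+B^2}{\sigma^2}.\tag{7}
$$
This bound is also valid for $t=T+1$.

**One stage.** Condition on the later teams, and put $y=y_a/\prod_{j>t}c_j$. The term of $V_t(\xi,s)$ for action $a$ is a statistic $X/\det G$ as in Lemma 1, multiplied by $k-1$ independent normalized determinants. By Lemma 1(b), applied to each coordinate, its conditional variance is at most
$$
\frac{n^2}{\sigma^2}\big((1+\rho)^k-1\big)\,\mathbb E\big[\|y\|^2\mid\text{later teams}\big].
$$
The condition on $\ell$ gives $(1+\rho)^k-1\le2kn^2/(\ell\sigma^2)$. Sum over the at most $k$ actions by Minkowski's inequality and apply (7). The expected conditional variance of $V_t(\xi,s)$ is then at most $(\Gamma/\ell)(\kappa_{t+1}+B^2)$.

Its conditional mean is $\mathcal T_tV_{t+1}$, whose variance is at most $\kappa_{t+1}$ by Jensen's inequality. Hence
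$$
\kappa_t+B^2\le(1+\Gamma/\ell)(\kappa_{t+1}+B^2).
$$

**The leaders.** The same decomposition, together with (7), bounds $\operatorname{Var}(\hat g/c)$ by $\kappa_1+(\kappa_1+B^2)/(\ell\sigma^2)$. Therefore
$$
\operatorname{Var}(\hat g/c)\le B^2\big((1+\Gamma/\ell)^{T+1}-1\big)\le\frac{2\Gamma(T+1)}\ell B^2.\qquad∎
$$
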